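# A Short Proof of the Uncertainty Bound for Randomized Iterative Least Squares Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized least squares solver can be monitored through a moving average of its squared sketched gradient norms. Pritchard and Patel justified this by proving that the error of the average is conditionally sub-exponential. Their proof is an induction with Hölder's inequality, and it draws on a stopping time analysis of the solver. We prove their theorem from two facts: the objective never increases, and each sketch is independent of the past. The proof takes a few lines, needs no lower bound on the embedding dimension, and removes a logarithmic factor from the variance parameter. We also give short proofs of their two accompanying theorems, on convergence and on the fourth-power estimator.

**Key words.** random sketching, least squares, stopping criterion, sub-exponential distribution, martingale

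**AMS subject classifications.** 65F10, 60F10, 60G42

## 1. Introduction

Least squares problems in data assimilation and related fields can be so large that even computing a gradient is costly. Randomized solvers avoid this cost by minimizing over a random low-dimensional subspace at each iteration. The user then sees only a sketch of the gradient, and must decide from this noisy information when to stop.

Pritchard and Patel [10] base the decision on the average $\tilde\rho_k^\lambda$ of the last $\lambda$ squared sketched gradient norms. Their main theorem, the first theorem of [10, section 4.2], compares it with the average $\rho_k^\lambda$ for the true gradients. It states that, given the history up to the start of the window,

$$
\tilde\rho_k^\lambda-\rho_k^\lambda\sim \mathbf{SE}\left(\frac{M^4(1+\log\lambda)}{Cp\lambda},\ \frac{\omega M^2}{\lambda}\right). \tag{1.1}
$$

Here $\mathbf{SE}$ means sub-exponential, $p$ is the embedding dimension, $C$ and $\omega$ describe the sketch, and $M$ is determined by the first residual in the window. Their credible interval and stopping condition both come from (1.1). The obstacle to proving it is that the terms of the average are dependent, since each sketch also determines the next iterate.

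In this work, we give a direct proof of (1.1) without the factor $1+\log\lambda$. The proof in [10] is the only earlier one that we know, and ours differs from it in two ways. First, both proofs use the fact that $M$ bounds every gradient norm in the window. In [10], this is drawn from a convergence analysis built on products of projections, stopping times, and an extension of Meany's inequality [7] (see also [8]). We obtain it from the monotonicity of the objective.

Second, conditioning on the past produces a factor that depends on the current gradient. In [10], this random factor is split off by Hölder's inequality and bounded afterwards, which generates a harmonic sum. We bound it first. It is then a constant, and nothing needs to be split off.

The resulting successive conditioning is the classical argument of Azuma [2], whose sub-exponential version is in [13, Theorem 2.19]. The one-step estimate that we iterate already appears in [10, Appendix B]. Our contribution is to show that these elementary steps suffice, and we carry them out in full. Related martingale arguments have recently given stopping rules for other stochastic algorithms [1, 3].

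Section 2 lists the notation. Section 3 describes the solver, the estimators, and the hypothesis on the sketches. Section 4 proves the main theorem and its consequences, and section 5 concludes. The appendices treat convergence and the interpretation of the hypothesis. The proof of the main theorem uses neither appendix.

## 2. Notation

Unmarked norms are Euclidean for vectors and spectral for matrices.

| Symbol | Description |
|---|---|
| $A,\ b$ | An arbitrary matrix in $\mathbb R^{m\times n}$ and vector in $\mathbb R^m$. |
| $B,\ B^{1/2}$ | A symmetric positive definite $m\times m$ matrix and its symmetric square root. |
| $V,\ \mathcal P$ | The column space of $B^{1/2}A$ and the orthogonal projection onto it. |
| $S_i$ | The $i$th sketch, a random matrix in $\mathbb R^{n\times p}$. |
| $e_i$ | The projected residual $\mathcal PB^{1/2}(Ax_i-b)$ at the iterate $x_i$. |
| $g_i,\ \tilde g_i$ | The gradient $A^\top B(Ax_i-b)$ and its sketch $S_{i+1}^\top g_i$. |
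| $D_i$ | The sketching error $\lVert\tilde g_i\rVert^2-\lVert g_i\rVert^2$. |
| $M_i$ | The scale $\lVert A^\top B^{1/2}\rVert\,\lVert e_i\rVert$. |
| $\mathcal F_i$ | The $\sigma$-algebra $\sigma(S_1,\dots,S_i)$. |
| $\mathbb E_i,\ \mathbb P_i$ | Expectation and probability given $\mathcal F_i$. |

## 3. Problem Formulation & Estimators

The problem is to minimize $\|Ax-b\|_B^2=\|B^{1/2}(Ax-b)\|^2$ over $x\in\mathbb R^n$. From a fixed $x_0$, the solver computes

$$
x_{i+1}=x_i-S_{i+1}u_{i+1},\qquad u_{i+1}\in\operatorname*{argmin}_{u\in\mathbb R^p}\|A(x_i-S_{i+1}u)-b\|_B^2, \tag{3.1}
$$

taking the minimizer of least norm. Fix integers $\lambda\ge1$ and $k\ge\lambda-1$, and write

$$
j=k-\lambda+1,\qquad M=M_j.
$$

Our $\mathcal F_j$ and $M_j$ are called $\mathcal F_{k-\lambda}$ and $M_{k-\lambda}$ in [10]. The estimators are

$$
\tilde\rho_k^\lambda=\frac1\lambda\sum_{i=j}^k\|\tilde g_i\|^2,\qquad
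\tilde\iota_k^\lambda=\frac1\lambda\sum_{i=j}^k\|\tilde g_i\|^4 .
$$

Their targets $\rho_k^\lambda$ and $\iota_k^\lambda$ are the same averages with $g_i$ in place of $\tilde g_i$.

**Definition 3.1.** We write $Y\sim\mathbf{SE}(\sigma^2,\omega)$ if $\mathbb Ee^{tY}\le e^{t^2\sigma^2/2}$ whenever $|t|\omega<1$.

For such a variable and $\delta\ge0$,

$$
\mathbb P(\pm Y>\delta)\le\exp\left(-\min\left\{\frac{\delta^2}{2\sigma^2},\frac{\delta}{2\omega}\right\}\right). \tag{3.2}
$$

Indeed, for $0<t<\min\{\delta/\sigma^2,1/\omega\}$, Markov's inequality bounds either probability by $e^{-t\delta+t^2\sigma^2/2}\le e^{-t\delta/2}$, and we let $t$ increase to the endpoint.

**Assumption 3.2 (Johnson–Lindenstrauss property).** The sketches are independent copies of a random matrix $S$, and there are $C,\omega>0$ such that $\|S^\top z\|^2-1\sim\mathbf{SE}(1/(Cp),\omega)$ for every unit vector $z$. Equivalently, by scaling, every $g\in\mathbb R^n$ satisfies

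$$
\mathbb E\exp\left(t(\|S^\top g\|^2-\|g\|^2)\right)\le\exp\left(\frac{t^2\|g\|^4}{2Cp}\right)\quad\text{when } |t|\omega\|g\|^2<1. \tag{3.3}
$$

**Remark 3.3.** This is the hypothesis from which (1.1) is proved in [10]. That paper introduces it as a two-sided tail bound, treats the tail bound and Definition 3.1 as equivalent with the same constants, and then works from (3.3) in its Appendix B. The two forms are in fact not equivalent. We show in our Appendix B that (1.1) is false under the tail bound alone, so the theorem has to be read with (3.3). Our conclusion holds in both forms, by (3.2).

Since the sketches are independent, $\mathbb E_j$ integrates over $S_{j+1},S_{j+2},\dots$ with $S_1,\dots,S_j$ held fixed. In particular, $M$ is a constant under $\mathbb E_j$.

## 4. Validity of the Estimators

We begin with a deterministic bound on the gradients (section 4.1). From it we obtain the main theorem, followed by the credible interval and stopping condition (section 4.2). We then treat the estimator $\tilde\iota_k^\lambda$, which stands in for the unknown $M^4$ in practice (section 4.3).

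### 4.1. Monotonicity of the Iterates

**Lemma 4.1.** For any sequence of sketches, $\|e_i\|$ is nonincreasing, and $\|g_i\|\le M_j$ for all $i\ge j$.

*Proof.* Since $B^{1/2}Ax_i\in V$,

$$
B^{1/2}(Ax_i-b)=e_i-(I-\mathcal P)B^{1/2}b .
$$

The last term is orthogonal to $V$ and does not depend on $i$. Hence $g_i=A^\top B^{1/2}e_i$, and the objective at $x_i$ equals $\|e_i\|^2$ plus a constant. The objective cannot increase, because $u=0$ is allowed in (3.1). Thus $\|e_i\|$ is nonincreasing, and $\|g_i\|\le\|A^\top B^{1/2}\|\,\|e_j\|=M_j$ for $i\ge j$. ∎

If $M=0$, the lemma shows that both estimators and both targets vanish. We therefore take $M>0$ whenever we divide by it.

### 4.2. Distribution of the Moving Average

**Theorem 4.2 (main theorem).** Under Assumption 3.2, conditionally on $\mathcal F_j$,

$$
\tilde\rho_k^\lambda-\rho_k^\lambda\sim\mathbf{SE}\left(\frac{M^4}{Cp\lambda},\ \frac{\omega M^2}{\lambda}\right).
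$$

In particular, (1.1) holds.

*Proof.* Let $|t|\omega M^2<1$ and $j\le i\le k$. The vector $g_i$ is $\mathcal F_i$-measurable, and $S_{i+1}$ is independent of $\mathcal F_i$. So (3.3) and Lemma 4.1 give

$$
\mathbb E_i\,e^{tD_i}\le e^{t^2M^4/(2Cp)}. \tag{4.1}
$$

The right side is a constant under $\mathbb E_j$. The sum $Z_i=D_j+\dots+D_{i-1}$, with $Z_j=0$, is $\mathcal F_i$-measurable. Therefore

$$
\mathbb E_j\,e^{tZ_{i+1}}=\mathbb E_j\left[e^{tZ_i}\,\mathbb E_i\,e^{tD_i}\right]\le e^{t^2M^4/(2Cp)}\,\mathbb E_j\,e^{tZ_i}.
$$

Applying this for $i=j,\dots,k$ gives $\mathbb E_j\,e^{tZ_{k+1}}\le e^{\lambda t^2M^4/(2Cp)}$. Since $Z_{k+1}=\lambda(\tilde\rho_k^\lambda-\rho_k^\lambda)$, replacing $t$ by $t/\lambda$ proves the theorem. ∎

The credible interval and stopping condition of [10] now follow, also without the logarithm of $\lambda$.

**Corollary 4.3.** Suppose Assumption 3.2 holds. For $\xi\in(0,1)$, put

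$$
h(\xi)=M^2\max\left\{\sqrt{\frac{2\log(1/\xi)}{Cp\lambda}},\ \frac{2\omega\log(1/\xi)}{\lambda}\right\}.
$$

Let $\alpha,\xi_I,\xi_{II},\delta_I\in(0,1)$, $\delta_{II}>1$, and $\upsilon>0$.

1. The interval $\tilde\rho_k^\lambda\pm h(\alpha/2)$ contains $\rho_k^\lambda$ with $\mathbb P_j$-probability at least $1-\alpha$.
2. If $h(\xi_I)\le(1-\delta_I)\upsilon$, then $\mathbb P_j(\tilde\rho_k^\lambda>\upsilon,\ \rho_k^\lambda\le\delta_I\upsilon)\le\xi_I$.
3. If $h(\xi_{II})\le(\delta_{II}-1)\upsilon$, then $\mathbb P_j(\tilde\rho_k^\lambda\le\upsilon,\ \rho_k^\lambda>\delta_{II}\upsilon)\le\xi_{II}$.

*Proof.* By Theorem 4.2 and (3.2), each of the two events $\pm(\tilde\rho_k^\lambda-\rho_k^\lambda)>h(\xi)$ has $\mathbb P_j$-probability at most $\xi$. Use both signs for the first claim, the plus sign for the second, and the minus sign for the third. ∎

### 4.3. Estimating the Scale

The next result is the tail bound of [10] for $\tilde\iota_k^\lambda$, with the prefactor $2(1+\lambda)$ reduced to $4$ and the factor $1+\log\lambda$ removed. Its proof borrows two devices: the hyperbolic cosine of a norm, used by Pinelis [9], and the averaging of a moment generating function over directions, used for example in [6].

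**Theorem 4.4.** Under Assumption 3.2, for $\epsilon>0$ and $G=2M^2+\sqrt{\lambda\epsilon}$,

$$
\mathbb P_j\left(|\tilde\iota_k^\lambda-\iota_k^\lambda|>\epsilon\right)\le4\exp\left(-\min\left\{\frac{Cp\lambda\epsilon^2}{2G^2M^4},\ \frac{\lambda\epsilon}{2G\omega M^2}\right\}\right).
$$

*Proof.* Let $|t|\omega M^2<1$. If $w_i\in[-1,1]$ is $\mathcal F_i$-measurable, then (3.3) with $tw_i$ in place of $t$ shows that (4.1) also holds for $w_iD_i$. The proof of Theorem 4.2 therefore gives

$$
\mathbb E_j\exp\Big(t\sum_{i=j}^kw_iD_i\Big)\le e^{\lambda t^2M^4/(2Cp)}. \tag{4.2}
$$

Squaring $\|\tilde g_i\|^2=\|g_i\|^2+D_i$ and summing, we have

$$
\lambda(\tilde\iota_k^\lambda-\iota_k^\lambda)=2M^2U+R^2,\qquad U=\sum_{i=j}^k\frac{\|g_i\|^2}{M^2}D_i,\quad R=\Big(\sum_{i=j}^kD_i^2\Big)^{1/2}.
$$

Put $q(s)=\exp(-\min\{Cps^2/(2\lambda M^4),\,s/(2\omega M^2)\})$. Lemma 4.1, (4.2), and (3.2) give $\mathbb P_j(|U|>s)\le2q(s)$.

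Next, $R^2$ is the average of $(\sum_iw_iD_i)^2$ over all sign vectors $w\in\{-1,1\}^\lambda$. The function $v\mapsto\cosh\sqrt v$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. By Jensen's inequality and the symmetry $w\mapsto-w$,

$$
\tfrac12e^{tR}\le\cosh(tR)\le2^{-\lambda}\sum_w\cosh\Big(t\sum_iw_iD_i\Big)=2^{-\lambda}\sum_w\exp\Big(t\sum_iw_iD_i\Big).
$$

Hence $\mathbb E_je^{tR}\le2e^{\lambda t^2M^4/(2Cp)}$ by (4.2), and the argument for (3.2) gives $\mathbb P_j(R>s)\le2q(s)$.

Finally, take $s=\lambda\epsilon/G$, so that $s\le\sqrt{\lambda\epsilon}$. Outside an event of probability at most $4q(s)$,

$$
\lambda|\tilde\iota_k^\lambda-\iota_k^\lambda|\le s(2M^2+s)\le sG=\lambda\epsilon. \qquad ∎
$$

Since $0\le\iota_k^\lambda\le M^4$, applying Theorem 4.4 with $\epsilon M^4$ in place of $\epsilon$ also sharpens the relative error bound of [10, section 4.3]:

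$$
\mathbb P_j\left(\frac{|M^4-\tilde\iota_k^\lambda|}{M^4}>1+\epsilon\right)\le4\exp\left(-\min\left\{\frac{Cp\lambda\epsilon^2}{2(2+\sqrt{\lambda\epsilon})^2},\ \frac{\lambda\epsilon}{2(2+\sqrt{\lambda\epsilon})\omega}\right\}\right).
$$

Both estimators are consistent. For fixed $\lambda$, Theorem A.1 gives $M\to0$ almost surely as $k\to\infty$. The conditional tail probabilities from Theorems 4.2 and 4.4 then tend to zero, and so do their expectations, by bounded convergence.

## 5. Conclusions

The dependence among the sketched gradients requires no special treatment. Because the solver is a descent method, one bound fixed at the start of the window controls every conditional moment generating function in it. Multiplying these bounds proves the main theorem of [10] with the parameters that independent terms would give. As in the theorems of [10], the guarantees concern a fixed iteration $k$ and a fixed width $\lambda$.

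## Appendix A. Convergence of the Iterates

We prove the convergence theorem of [10, section 4.1], including its bound at stopping times. The first half of the proof is the expected projection argument of Gower and Richtárik [5]. The positivity that it needs is the exactness condition of [11].

Assume $V\ne\{0\}$, since otherwise every $e_i$ and $g_i$ is zero. Let $\Pi_i$ be the orthogonal projection onto the column space of $B^{1/2}AS_i$, which lies in $V$. Set $\tau_0=0$, and let $\tau_\ell$ be the first $i>\tau_{\ell-1}$ for which the ranges of $\Pi_{\tau_{\ell-1}+1},\dots,\Pi_i$ span $V$. Let $\gamma_\ell$ be the operator norm on $V$ of

$$
(I-\Pi_{\tau_\ell})\cdots(I-\Pi_{\tau_{\ell-1}+1}). \tag{A.1}
$$

This is the smallest contraction factor valid on all of $V$, so it is at most the factor used in [10].

**Theorem A.1.** Under Assumption 3.2, $e_k\to0$ almost surely. For every $d\in\mathbb N$, both $\mathbb E\|e_k\|^d$ and $\mathbb E\|\tilde g_k\|^d$ tend to zero. Moreover, $\tau_\ell<\infty$ and $\gamma_\ell<1$ almost surely, and

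$$
\mathbb E\|e_{\tau_\ell}\|^d\le\left(\mathbb E\gamma_1^d\right)^\ell\|e_0\|^d .
$$

*Proof.* We use two consequences of the assumption. First, comparing derivatives at $t=0$ in (3.3) gives $\mathbb E\|S^\top g\|^2=\|g\|^2$, so $\mathbb P(S^\top g\neq0)>0$ for $g\ne0$. Second, (3.2) gives $c_d=\sup_{\|z\|=1}\mathbb E\|S^\top z\|^d<\infty$.

The step (3.1) subtracts from $B^{1/2}(Ax_i-b)$ its image under $\Pi_{i+1}$, so $e_{i+1}=(I-\Pi_{i+1})e_i$. If $v\in V$ is nonzero, then $A^\top B^{1/2}v\ne0$. With positive probability, therefore, $S_1^\top A^\top B^{1/2}v\ne0$, which means $\Pi_1v\ne0$. Thus $\mathbb E\Pi_1$ is positive definite on $V$. If $\mu\in(0,1]$ is its least eigenvalue there, then

$$
\mathbb E_i\|e_{i+1}\|^2=\|e_i\|^2-e_i^\top(\mathbb E\Pi_1)e_i\le(1-\mu)\|e_i\|^2 .
$$

So $\mathbb E\|e_k\|^2\to0$, and the nonincreasing sequence $\|e_k\|$ tends to zero almost surely. Bounded convergence gives $\mathbb E\|e_k\|^d\to0$. By independence,

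$$
\mathbb E\|\tilde g_k\|^d\le c_d\|A^\top B^{1/2}\|^d\,\mathbb E\|e_k\|^d\to0 .
$$

By the strong law of large numbers, $k^{-1}\sum_{i=1}^k\Pi_i$ is eventually positive definite on $V$, so $\tau_1<\infty$ almost surely. After a finite stopping time, an i.i.d. sequence is independent of its past and has its original law [4, Theorem 4.1.3]. Hence all $\tau_\ell$ are almost surely finite, and the $\gamma_\ell$ are i.i.d.

An orthogonal projection preserves the length of a vector only if it fixes that vector. So if (A.1) preserves the length of some $v\in V$, every factor fixes $v$. Then $v$ is orthogonal to subspaces that span $V$, and $v=0$. Compactness of the unit sphere gives $\gamma_\ell<1$. Finally, take $d$th moments in $\|e_{\tau_\ell}\|\le\gamma_1\cdots\gamma_\ell\|e_0\|$. ∎

## Appendix B. Details for the Johnson–Lindenstrauss Hypothesis

The tail form of the hypothesis in [10] says that, for unit vectors $z$ and $\delta\ge0$,

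$$
\mathbb P\left(\left|\|S^\top z\|^2-1\right|>\delta\right)<2\exp\left(-\min\left\{\frac{Cp\delta^2}{2},\frac{\delta}{2\omega}\right\}\right). \tag{B.1}
$$

It is accompanied by the requirement

$$
p>\frac{2\log2}{C\delta^2}\quad\text{for some }\delta\in(2\omega\log2,\,1). \tag{B.2}
$$

These conditions imply $\mathbb P(S^\top z=0)<1$ and $c_d<\infty$, so Theorem A.1 also holds under them. However, they allow a biased sketch, and averaging does not remove bias.

**Proposition B.1.** Conditions (B.1) and (B.2) do not imply (1.1), even if (1.1) is understood only as a two-sided tail bound.

*Proof.* Let $p=32$, and let $S$ have independent $N(0,3/128)$ entries. For a unit vector $z$, we have $\|S^\top z\|^2=\frac34W$, where $32W$ is chi-squared with $32$ degrees of freedom. A standard normal $X$ satisfies

$$
\mathbb Ee^{t(X^2-1)}=e^{-t}(1-2t)^{-1/2}\le e^{2t^2}\quad\text{for }|t|<1/4,
$$

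so $W-1\sim\mathbf{SE}(1/8,1/8)$. For $\delta\ge1/2$, it follows from (3.2) that

$$
\mathbb P\left(|\tfrac34W-1|>\delta\right)\le\mathbb P\left(|W-1|>\tfrac23\delta\right)\le2e^{-\min\{16\delta^2/9,\,8\delta/3\}}<2e^{-\min\{\delta^2,\,2\delta\}}.
$$

For $\delta<1/2$, the last expression exceeds $1$. So (B.1) holds for every $n$ with $C=1/16$ and $\omega=1/4$, and (B.2) holds with $\delta=0.9$.

Now take $n=64\lambda$, $A=B=I_n$, $b=0$, $\|x_0\|=1$, and $k=\lambda-1$. Then $j=0$, $M=1$, and $g_i=e_i=x_i$. Rotational invariance gives $\mathbb E\Pi_i=(32/n)I_n$. Hence $\mathbb E\|g_i\|^2=(1-\frac1{2\lambda})^i\ge\frac12$ for $i<\lambda$, and

$$
\mathbb E\left(\rho_k^\lambda-\tilde\rho_k^\lambda\right)=\tfrac14\,\mathbb E\rho_k^\lambda\ge\tfrac18 .
$$

Integrating the two-sided tail bound associated with (1.1) would give

$$
\mathbb E\left|\tilde\rho_k^\lambda-\rho_k^\lambda\right|\le\sqrt{\frac{\pi(1+\log\lambda)}{\lambda}}+\frac1\lambda ,
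$$

which is less than $1/8$ for large $\lambda$. ∎

**Remark B.2.** For an unbiased sketch, (B.1) does imply Assumption 3.2 with adjusted constants, by a standard calculation (compare [12, Proposition 2.7.1]). Let $Y=\|S^\top z\|^2-1$ and $K=\max\{(Cp)^{-1/2},\omega\}$. Then $\mathbb P(|Y|>\delta)\le2e^{-\delta/(2K)}$, by (B.1) for $\delta\ge K$ and trivially for $\delta<K$. Integration gives $\mathbb E|Y|^d\le2\,d!\,(2K)^d$. If $\mathbb EY=0$ and $|t|<1/(4K)$, then

$$
\mathbb Ee^{tY}\le1+2\sum_{d\ge2}(2K|t|)^d\le e^{16K^2t^2}.
$$

All results of section 4 therefore apply with $(1/(Cp),\omega)$ replaced by $(32K^2,4K)$.
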